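\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\H{\mathcal{H}}
\def\P{\mathcal{P}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}

\title{How Many Securities Does a Learning Market Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy and Frongillo showed that a share-based prediction market can implement a learning loss only if the loss is divergence-based. We ask how much more a market can do when it need only reveal the exact optimal hypothesis, and its securities may depend on a whole batch of $n$ i.i.d.\ test points. We treat $d$-parameter problems with analytic risks, convex risks or a compact hypothesis space, and a nondegenerate interior optimum with no redundant parameter. If such a problem needs $N$ securities with one test point, then it needs at least $N-\binom{d+1}{2}+1$ for every fixed $n$, and also at least $N/n$. Unconstrained least squares attains the first bound in every dimension, falling from $d(d+3)/2$ securities to $d+1$ precisely when $n\ge d$. The second bound is tight within a factor of two. Logistic regression on $d$ Boolean features needs at least $2^d-\binom d2$ securities, however large the batch.
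\end{abstract}

\section{Introduction}

A firm with a prediction task can ask the public to bet on it. In the Crowdsourced Learning Mechanism of Abernethy and Frongillo \cite{AF11}, participants edit a posted hypothesis and earn the improvement their edits make on a test set. The most convenient mechanisms of this kind are \emph{automated prediction market makers} (APMMs), where a bet is a bundle of securities and can be sold back at any time. The main theorems of \cite{AF11} say that the losses an APMM can implement are, up to technical conditions, those built from a Bregman divergence. Linear regression appears there as a task outside this class.

Two things suggest that markets could reach much further.

\paragraph{The firm only needs the hypothesis.} To implement a loss, a market must match every profit to a difference of losses. The firm may be content with any market from whose prices the optimal hypothesis can be computed.

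\paragraph{The test set has many points.} A security can pay a nonlinear function of the whole test set, and for some statistics this is extremely powerful. Casalaina-Martin et al.\ \cite{CFMW17} show that eliciting the $2$-norm of a distribution on $M$ outcomes takes $M-1$ reports with one observation. With two observations, a single security paying \$1 when they coincide is enough.

\medskip
In this paper we determine how much these freedoms can buy for a \emph{regular} learning problem with $d$ parameters. Regularity asks for analytic risks, for convexity or compactness, and for one nondegenerate interior optimum with no redundant parameter (Definition~\ref{def:regular}). With one test point, the number of securities required is a linear-algebraic rank $N$. Our main result is that a market with $m$ securities, settled on $n$ i.i.d.\ points, can reveal the exact optimum only if
\[
m\;\ge\; N-\binom{d+1}{2}+1 \qquad\text{and}\qquad m\;\ge\; N/n .
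\]
The first bound does not involve $n$. Informally, the only information a batch can spare the market is the Hessian of the risk. In particular, a regular problem with no finite market on one test point has none on any batch. The bound cannot be improved in any dimension, since unconstrained least squares has $N=d(d+3)/2$ and admits a market with $d+1$ securities.

Counting securities is a form of elicitation complexity \cite{LPS08,FK21} in which the elicited quantities must be expectations \cite{AF12}. This restriction is natural for markets: Frongillo and Waggoner \cite{FW18} show, under regularity conditions, that being able to neutralize every trade forces a scoring rule market to be share-based. The closest earlier work is on multi-observation elicitation \cite{CFMW17,FMMW19}. From \cite{CFMW17}, and before it Halmos \cite{Hal46}, we take the observation that an expectation over $n$ samples is a polynomial of degree at most $n$ in the distribution. In \cite{CFMW17} this yields lower bounds on the observations needed for a single report. Those bounds allow arbitrary losses, so they do not address a risk minimizer, which its own loss elicits from one observation. The new step here is to follow the polynomials out to \emph{signed} measures, where the risk can acquire further critical points, each of which constrains the market.

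\paragraph{Layout:} Section~\ref{sec:model} sets up the model, and Section~\ref{sec:warmup} builds the small market for least squares. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:examples} treats linear and logistic regression in more detail.

\paragraph{Notation:} We write $Df$ for the Jacobian of $f$, $\nabla^2F$ for the Hessian of $F$, and $P^n$ for the $n$-fold product of a measure $P$. Norms are Euclidean, and $e_1,\dots,e_d$ is the standard basis.

\section{Learning Problems and Batch Markets}\label{sec:model}

\subsection{Learning Problems}

A \emph{learning problem} consists of a convex hypothesis space $\H\subseteq\R^d$ with nonempty interior, a convex set $\P$ of distributions on a space $\Z$ of data points, and a loss $L:\H\times\Z\to\R$. We assume that the \emph{risk} $F_P(w):=\E_{Z\sim P}L(w;Z)$ is finite. As for the generalized scoring rules of \cite{AF11}, we assume that its set of minimizers $W_L(P)$ is nonempty and convex for each $P\in\P$.

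\begin{definition}\label{def:regular}
A learning problem is \emph{regular} if the following hold.
\begin{enumerate}
\item Every $F_P$ is continuous on $\H$ and real analytic in its interior.
\item Either every $F_P$ is convex, or $\H$ is compact.
\item Some $P_0\in\P$ has a minimizer $w_0$ in the interior of $\H$ with $\nabla^2F_{P_0}(w_0)$ positive definite, and the vectors $\nabla F_P(w_0)$, $P\in\P$, span $\R^d$.
\end{enumerate}
\end{definition}

The spanning condition says that changing the distribution can move the optimum in any direction. Smoothness is asked only of the risks, and not of $L$ itself.

\begin{definition}
The \emph{rank} $N$ of a learning problem is the dimension, possibly infinite, of the span of $\{F_P-F_{P'}:P,P'\in\P\}$ modulo constant functions on $\H$.
\end{definition}

By the spanning condition, a regular problem has $N\ge d$.

\subsection{Batch Markets}

An APMM \cite{ACV11,AF11} with $m$ securities has a payoff function $\rho$ with values in $\R^m$ and a convex cost function $C:\R^m\to\R$. Moving the share vector from $s$ to $s'$ earns
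\[
\rho(X)\cdot(s'-s)-C(s')+C(s)
\]
on outcome $X$. The market has \emph{batch size} $n$ if $X\in\Z^n$. A participant who knows the data distribution $P$ believes that $X\sim P^n$. We require $\rho$ to be integrable under $P^n$ for every $P\in\P$.

\begin{definition}
An APMM \emph{solves} a learning problem if there is a map $\varphi:\R^m\to\H$ with the following property. For every $P\in\P$, the expected profit under $P^n$ has a maximizer $s'$, and every maximizer satisfies $\varphi(s')\in W_L(P)$.
\end{definition}

The map $\varphi$ is arbitrary. An APMM that implements the average loss on the batch, in the sense of \cite{AF11}, solves the problem. Since the optimal trades depend on $P$ only through the expected payoffs, any market that solves the problem satisfies
\begin{equation}\label{eq:link}
\E_{P^n}\rho=\E_{Q^n}\rho\quad\Longrightarrow\quad W_L(P)\cap W_L(Q)\neq\emptyset
\qquad (P,Q\in\P).
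\end{equation}
Our lower bounds use nothing else about the market.

\begin{proposition}\label{prop:rank}
A problem of finite rank $N\geq 1$ is solved by an APMM with $N$ securities and batch size one.
\end{proposition}
\begin{proof}
Fix $\bar w\in\H$. The functionals $q\mapsto q(w)-q(\bar w)$ separate the points of the $N$-dimensional space defining the rank. So $N$ of them, given by $w_1,\dots,w_N$, form a basis of its dual. Put $\rho_i(z)=L(w_i;z)-L(\bar w;z)$ and $C(s)=\frac12\|s\|^2$. The unique optimal share vector is $\E_P\rho$. It determines $F_P$ up to a constant, and hence determines $W_L(P)$.
\end{proof}

\section{Warm-up: A Small Market for Least Squares}\label{sec:warmup}

Take data points $(x,y)$ with $x\in\R^d$, $\|x\|\le1$ and $|y|\le1$, and the loss $\frac12(w\cdot x-y)^2$. With $A=\E_P[xx^\top]$ and $b=\E_P[xy]$, we have
\[
F_P(w)=\tfrac12w^\top Aw-b\cdot w+\text{const}.
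\]
Let $\P$ consist of the distributions for which $A$ is invertible. For now let $\H=\R^d$, so that the optimum is $A^{-1}b$. We call this problem \emph{unconstrained least squares}. It is regular, as we see by taking any $P_0\in\P$ with $b=0$.

The functions $1$, $x_ix_j$ ($i\le j$) and $x_iy$ are linearly independent on $\Z$. Hence the attainable pairs $(A,b)$ form a convex set with nonempty interior, and the rank is $N=\binom{d+1}2+d=d(d+3)/2$. Proposition~\ref{prop:rank} in effect has the crowd price every entry of $A$ and $b$. A batch lets us price only the terms of Cramer's rule.

\begin{proposition}\label{prop:cramer}
For every batch size $n\ge d$, unconstrained least squares is solved by an APMM with $d+1$ bounded securities.
\end{proposition}
\begin{proof}
If $(u_i,v_i)$ are $n$ i.i.d.\ bounded pairs of vectors in $\R^d$, then
\begin{equation}\label{eq:det}
\E\det\Bigl(\sum_{i=1}^nu_iv_i^\top\Bigr)=\frac{n!}{(n-d)!}\,\det\E[u_1v_1^\top].
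\end{equation}
To see this, expand the determinant by linearity in each column. A term that uses the same index $i$ twice has two parallel columns and vanishes. In every other term the columns are independent, so its expectation is $\det\E[u_1v_1^\top]$.

Let $\rho_0$ be the determinant of $\sum_ix_ix_i^\top$. Let $\rho_j$ be the determinant of the same matrix with column $j$ replaced by $\sum_ix_iy_i$. By \eqref{eq:det} and Cramer's rule,
\[
\E_{P^n}\rho=\frac{n!}{(n-d)!}\,\det(A)\,\bigl(1,\;A^{-1}b\bigr).
\]
Take $C(s)=\frac12\|s\|^2$, and $\varphi(s)=(s_1,\dots,s_d)/s_0$ whenever $s_0\ne0$.
\end{proof}

The identities behind this market are not ours. The expected determinant goes back to van der Vaart \cite{vdV65}. Derezi\'nski, Warmuth and Hsu \cite{DWH22} showed that weighting a sample by $\rho_0$ makes its least squares solution unbiased. What we show next is that no regular problem in $d$ parameters gains more from a batch than this one.

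\section{The Limits of Batching}\label{sec:lower}

Throughout this section we fix a regular problem of rank $N$, and an APMM that solves it with $m$ securities and batch size $n$. We also fix a finite $k$ with $d\le k\le N$.

\subsection{From Distributions to Signed Measures}

Choose $P_1,\dots,P_k\in\P$ so that the functions $q_i=F_{P_i}-F_{P_0}$ are independent modulo constants, and $q_1,\dots,q_d$ have independent gradients at $w_0$. For $\theta\in\R^k$ define
\[
P_\theta=P_0+\sum_i\theta_i(P_i-P_0),\qquad
q_\theta=\sum_i\theta_iq_i,\qquad
F_\theta=F_{P_0}+q_\theta,\qquad
f(\theta)=\int\rho\,dP_\theta^n .
\]
In general $P_\theta$ is a signed measure. The integral exists because $\rho$ is integrable under the $n$th power of the average of $P_0,\dots,P_k$. The map $f$ is a polynomial of degree at most $n$. Let $V(w)$ be the $d\times k$ matrix with columns $\nabla q_i(w)$, so that $V(w)\eta=\nabla q_\eta(w)$. By analyticity, if $\eta\ne0$ then $q_\eta$ is not constant on any nonempty open set.

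Choose a small ball around $w_0$ on which $V$ has rank $d$ and $\nabla^2F_\theta$ is positive definite for all small $\theta$. By the implicit function theorem, for small $\theta$ the function $F_\theta$ has exactly one critical point $w(\theta)$ in this ball, and
\begin{equation}\label{eq:ift}
Dw(\theta)=-\nabla^2F_\theta(w(\theta))^{-1}\,V(w(\theta)).
\end{equation}
If $\theta$ is small and has positive coordinates, then $P_\theta\in\P$ and $W_L(P_\theta)=\{w(\theta)\}$. For convex risks this is immediate. For compact $\H$, the convex set $W_L(P_0)$ has the isolated point $w_0$ and so equals $\{w_0\}$. Since $F_\theta\to F_{P_0}$ uniformly as $\theta\to 0$, the minimizers then stay inside the ball.

Let $\Theta$ be a nonempty open set of such $\theta$, and let $r\le m$ be the largest rank of $Df$ on $\Theta$. Shrink $\Theta$ so that some $r$ fixed coordinates of $f$ have independent differentials throughout. By the constant rank theorem, the level sets of $f$ in $\Theta$ are manifolds with tangent spaces $\ker Df$. By \eqref{eq:link}, $w(\cdot)$ is constant on each of them. So \eqref{eq:ift} gives
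\begin{equation}\label{eq:ker}
\ker Df(\theta)\subseteq\ker V(w(\theta))\qquad(\theta\in\Theta).
\end{equation}
In particular $r\ge d$. From now on we keep only those $r$ coordinates of $f$, which does not change \eqref{eq:ker}.

Call $\theta\in\R^k$ \emph{generic} if $Df(\theta)$ has rank $r$. This is an open condition. Since the minors of $Df$ are polynomials, a line through a generic point has only finitely many points that are not generic. Finally, let $U=w(\Theta)$, which is open by \eqref{eq:ift}.

The market was only required to find minimizers for true distributions. The first lemma says that it must also keep track of all critical points in $U$, even for signed measures.

\begin{lemma}\label{lem:extend}
Let $\theta^*\in\R^k$ be generic, and let $w\in U$ be a critical point of $F_{\theta^*}$. Then $\ker Df(\theta^*)\subseteq\ker V(w)$.

Suppose also that $\nabla^2F_{\theta^*}(w)$ is invertible, and let $v(\theta)$ be the critical point of $F_\theta$ near $w$. Then near $\theta^*$ we have $v=\psi\circ f$ for a $C^1$ map $\psi$, and
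\begin{equation}\label{eq:pole}
-\nabla^2F_\theta(v(\theta))^{-1}\,V(v(\theta))=D\psi(f(\theta))\,Df(\theta).
\end{equation}
\end{lemma}
\begin{proof}
The set $T=\{\theta:\nabla F_\theta(w)=0\}$ is an affine space containing $\theta^*$. It meets $\Theta$ in a nonempty relatively open set, on which $w(\theta)=w$. There, by \eqref{eq:ker}, the matrix formed by stacking $Df(\theta)$ on $V(w)$ has rank $r$. Its minors of order $r+1$ are polynomials in $\theta$, so they vanish on all of $T$. As $Df(\theta^*)$ already has rank $r$, its rows span those of $V(w)$. This is the first claim.

Applying the first claim at nearby points, and computing $Dv$ as in \eqref{eq:ift}, gives $\ker Df\subseteq\ker Dv$ near $\theta^*$. Complete $f$ to a local coordinate system. Then $v$ does not depend on the added coordinates, so $v=\psi\circ f$. Differentiating gives \eqref{eq:pole}.
\end{proof}

\subsection{Collecting Critical Points}

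We now look for a signed measure with many critical points. The tool is a perturbation that is invisible to second order at a minimum.

\begin{lemma}\label{lem:new}
Let $F$ and $q$ be $C^2$ near $0\in\R^d$, with $\nabla F(0)=\nabla q(0)=0$, $\nabla^2F(0)$ positive definite, and $\nabla^2q(0)=0$. Suppose $q$ is not constant on any neighborhood of $0$. Then there are points $w_j\to0$ and numbers $t_j$ with $|t_j|\to\infty$ such that
\[
\nabla(F+t_jq)(w_j)=0\qquad\text{and}\qquad\nabla q(w_j)\ne0 .
\]
\end{lemma}
\begin{proof}
Assume $F(0)=q(0)=0$, and work in a small closed ball on which $F$ is strongly convex. For small $\epsilon>0$, the set $G=\{F\le\epsilon\}$ lies in the interior of the ball. The ratio $|q|/F$ tends to $0$ at the origin and is not identically zero on $G\setminus\{0\}$. It therefore attains a maximum $c>0$ at some $w\in G\setminus\{0\}$.

Let $\sigma$ be the sign of $q(w)$. Then $w$ maximizes $\sigma q-cF$ over $G$. Since $\nabla F(w)\ne0$, there is a Lagrange multiplier $\nu\ge0$ with $\sigma\nabla q(w)-c\nabla F(w)=\nu\nabla F(w)$. Thus $\nabla q(w)=\lambda\nabla F(w)$, where $\lambda=\sigma(c+\nu)\ne0$. As $\epsilon\to0$ we have $w\to0$, and hence $|\lambda|=\|\nabla q(w)\|/\|\nabla F(w)\|\to0$. Take $t=-1/\lambda$.
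\end{proof}

For the rest of the argument, translate the hypothesis space so that $0\in U$. Write $B_\eta=\nabla^2q_\eta(0)$.

\begin{lemma}\label{lem:saturate}
There are a generic $\theta^*$, with $\nabla^2F_{\theta^*}(0)$ positive definite, and a finite set $S\subset U$ of critical points of $F_{\theta^*}$, with $0\in S$, such that the linear map $\eta\mapsto B_\eta$ is injective on
\[
K:=\bigcap_{w\in S}\ker V(w).
\]
\end{lemma}
\begin{proof}
Consider the pairs $(\theta^*,S)$ that meet every requirement except perhaps injectivity. One such pair is given by any $\theta^*\in\Theta$ with $w(\theta^*)=0$, and $S=\{0\}$. Choose a pair that minimizes $\dim K$.

Suppose that $\eta\in K$ is nonzero and $B_\eta=0$. Apply Lemma~\ref{lem:new} to $F_{\theta^*}$ and $q_\eta$. For large $j$ we have $w_j\in U$, and $\theta'=\theta^*+t_j\eta$ is generic. All points of $S$ remain critical for $F_{\theta'}$, because $\eta\in K$. The Hessian at $0$ is unchanged, because $B_\eta=0$. So $(\theta',S\cup\{w_j\})$ is another such pair. But $V(w_j)\eta\ne0$, so its space $K$ is strictly smaller, a contradiction.
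\end{proof}

\subsection{The Lower Bounds}

\begin{theorem}\label{thm:main}
Suppose a regular problem with $d$ parameters and rank $N$ is solved by an APMM with $m$ securities and batch size $n$. Then $N$ is finite, and
\begin{enumerate}
\item[(a)] $m\ge N-\binom{d+1}2+1$;
\item[(b)] $m\ge N/n$;
\item[(c)] $m\ge d$, and $m\ge d+1$ if $N>d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\theta^*$, $S$ and $K$ from Lemma~\ref{lem:saturate}. Change coordinates linearly so that $\nabla^2F_{\theta^*}(0)=I$. Lemma~\ref{lem:extend} gives $\ker Df(\theta^*)\subseteq K$. Moreover $K\subseteq\ker V(0)$, and $K$ embeds in the symmetric $d\times d$ matrices. Hence
\begin{equation}\label{eq:count}
k-r\;\le\;\dim K\;\le\;\min\Bigl\{\tbinom{d+1}2,\;k-d\Bigr\}.
\end{equation}

\emph{Parts (a) and (c).} We claim that the first inequality in \eqref{eq:count} is strict unless $k=r$. Suppose $\dim K=k-r$, and let $\eta\in K$. For small $t$, the point $\theta^*+t\eta$ is generic, and every point of $S$ is critical for $F_{\theta^*+t\eta}$. So $\ker Df(\theta^*+t\eta)$ is contained in $K$, and equals $K$ by dimension. It follows that $f(\theta^*+t\eta)$ is constant in $t$.

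Now apply \eqref{eq:pole} to the critical point $0$. Along this line $v=0$, so for small $t$,
\[
-(I+tB_\eta)^{-1}V(0)=D\psi(f(\theta^*))\,Df(\theta^*+t\eta).
\]
The right side is a polynomial in $t$, and $V(0)$ has a right inverse. So $(I+tB_\eta)^{-1}$ is a polynomial in $t$ near $0$. Diagonalizing the symmetric matrix $B_\eta$ shows that $B_\eta=0$, and hence $\eta=0$. Thus $K=\{0\}$ and $k=r$, which proves the claim.

Whether or not $k=r$, we now have $k-r\le\binom{d+1}2-1$. Since $r\le m$ and $k$ was any finite number between $d$ and $N$, the rank is finite and (a) holds. If $N>d$, take $k=N$. Then either $r=k$ or $k-r<k-d$, and in both cases $r>d$. As $r\ge d$ always holds, this gives (c).

\emph{Part (b).} We find a single line through $\theta^*$ along which the critical points leave no direction unconstrained.

Choose $\xi\in K$ so that $B=B_\xi$ has as many distinct eigenvalues as possible. Call them $\lambda_1,\dots,\lambda_\ell$, and choose an eigenvector $g_i$ for each. Then
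\begin{equation}\label{eq:eigen}
\eta\in K\ \text{ and }\ B_\eta g_1=\dots=B_\eta g_\ell=0\quad\Longrightarrow\quad\eta=0 .
\end{equation}
Indeed, for such an $\eta$ and every real $a$, the matrix $B+aB_\eta$ has the eigenvalues $\lambda_1,\dots,\lambda_\ell$. By maximality it has no others. Its norm is then bounded in $a$, so $B_\eta=0$ and $\eta=0$.

Let $g=\sum_ig_i$, and choose $\zeta$ with $V(0)\zeta=-g$. Fix distinct nonzero $t_1,\dots,t_\ell$, small enough that each $\theta^*+t_j\xi$ is generic and each $I+t_jB$ is invertible. The vectors
\[
u_j=t_j(I+t_jB)^{-1}g=\sum_i\frac{g_i}{t_j^{-1}+\lambda_i}
\]
have the same span as the $g_i$, since the coefficients form an invertible Cauchy matrix.

Consider the line $\theta_\epsilon(t)=\theta^*+t(\xi+\epsilon\zeta)$. For small $\epsilon$, the point $\theta_\epsilon(t_j)$ is generic. By the implicit function theorem, $F_{\theta_\epsilon(t_j)}$ has a critical point $w_j(\epsilon)=\epsilon u_j+o(\epsilon)$ in $U$. For $\eta\in K$ we have
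\[
\epsilon^{-1}V(w_j(\epsilon))\,\eta\;\longrightarrow\;B_\eta u_j\qquad(\epsilon\to0).
\]
The limiting map $\eta\mapsto(B_\eta u_j)_j$ is injective on $K$ by \eqref{eq:eigen}. So we may fix a small $\epsilon\ne0$ for which
\[
K\cap\bigcap_j\ker V(w_j(\epsilon))=\{0\}.
\]

Write $Df(\theta_\epsilon(t))=\sum_{i=0}^{n-1}t^iM_i$, where each $M_i$ is an $r\times k$ matrix. A vector annihilated by every $M_i$ lies in the kernel of $Df$ at $t=0$ and at each $t_j$. By Lemma~\ref{lem:extend} it lies in the intersection above, so it is zero. The $rn$ rows of the $M_i$ therefore span $\R^k$. Taking $k=N$ gives $N\le mn$.
\end{proof}

Part (b) and Proposition~\ref{prop:rank} show that $N$ is exactly the number of securities needed with one test point. We can therefore state the largest possible gain from a batch.

\begin{corollary}\label{cor:sharp}
Among regular problems, the following hold.
\begin{enumerate}
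\item[(i)] With $d$ parameters, a batch saves at most $\binom{d+1}2-1$ securities. This is attained for every $d$.
\item[(ii)] A problem solved with $m\ge2$ securities and any batch size is solved with $\binom{m+1}2-1$ securities and batch size one. This number is optimal for every $m\geq 2$.
\item[(iii)] A batch of size $n$ divides the number of securities by at most $n$. A factor greater than $n/2$ is attained whenever $n$ divides $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
The bounds in (i) and (iii) are parts (a) and (b). For (ii), part (c) gives either $N=d\le m$ or $d\le m-1$. In the latter case (a) gives $N\le m+\binom m2-1=\binom{m+1}2-1$. Proposition~\ref{prop:cramer} attains (i), and attains (ii) with $d=m-1$.

For (iii), take $d/n$ least squares problems of dimension $n$ on separate coordinates, and add their losses. A data point consists of one point for each problem. The rank is $\frac dn\cdot\frac{n(n+3)}2$, and Proposition~\ref{prop:cramer} gives a market with $\frac dn(n+1)$ securities.
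\end{proof}

Part (c) recovers a local form of the characterization in \cite{AF11} under our weaker requirement. Suppose a regular problem is solved with one security per parameter, on a batch of any size. Then $N=d$. The map $s=-(q_1,\dots,q_d)$ is invertible near $w_0$, and $\widetilde C=F_{P_0}\circ s^{-1}$ is strictly convex near $s(w_0)$. For $w$ near $w_0$, every risk has the form
\[
F_P(w)=\widetilde C(s(w))-\mu(P)\cdot s(w)+c(P),
\]
with $\mu$ affine in $P$. Differences of risks are then the expected profits of a market with cost function $\widetilde C$.

\section{Market Sizes for Typical Machine Learning Tasks}\label{sec:examples}

\paragraph{Regression.} By Theorem~\ref{thm:main}, unconstrained least squares needs at least $d(d+3)/(2n)$ securities, and never fewer than $d+1$. The batch size in Proposition~\ref{prop:cramer} is also optimal.

\begin{theorem}\label{thm:threshold}
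Unconstrained least squares is solved by an APMM with $d+1$ securities and batch size $n$ if and only if $n\ge d$.
\end{theorem}
\begin{proof}
Sufficiency is Proposition~\ref{prop:cramer}. For necessity, use the setup of Section~\ref{sec:lower} with $k=N$, in the original coordinates on $\H$. An affine change of variables identifies $\theta$ with $(A,b)$. The proof of part (c) gives $r=d+1$.

Fix $(A_0,b_0)\in\Theta$, and let $w=A_0^{-1}b_0$. On $\Theta\cap\{b=Aw\}$, the inclusion \eqref{eq:ker} has codimension one. So $A\mapsto f(A,Aw)$ has rank one near $A_0$. Let $g$ be a coordinate of this map with $Dg(A_0)\ne0$, shifted so that $g(A_0)=0$. Then $f(A,Aw)$ is constant on a small piece $Y$ of the real hypersurface $\{g=0\}$ through $A_0$.

By Lemma~\ref{lem:extend}, $A^{-1}b=\psi(f(A,b))$ near $(A_0,b_0)$. Differentiate in $b$ and set $b=Aw$. The factor $D\psi$ is constant along $Y$, so there is a polynomial matrix $p$ with
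\begin{equation}\label{eq:inverse}
A\,p(A)=I\qquad(A\in Y).
\end{equation}

Let $h$ be an irreducible complex factor of $g$ that vanishes at $A_0$. Since $Dg(A_0)\ne0$, the complex zero sets of $g$ and $h$ agree near $A_0$. There they form the graph of a holomorphic function, whose restriction to real arguments has graph $Y$. So \eqref{eq:inverse} extends to an open piece of the irreducible hypersurface $\{h=0\}$, and hence to all of it.

Consequently $h$ vanishes at no singular complex symmetric matrix. If $A$ is singular, the polynomial $t\mapsto h(tA)$ thus has no roots, so $h(A)=h(0)$. Now suppose $\deg h<d$. For real symmetric $A$ with distinct eigenvalues, $t\mapsto h(A-tI)-h(0)$ has $d$ roots and must vanish identically. Such $A$ are dense, so $h$ is constant, a contradiction. Therefore $n\ge\deg g\ge\deg h\ge d$.
\end{proof}

\paragraph{Regression in the Unit Ball.} The regression mechanism of \cite{AF11} restricts $w$ to the unit ball. Proposition~\ref{prop:cramer} still applies to distributions with $\|A^{-1}b\|\le1$. If the market must also handle those for which the constraint binds, almost all of the saving disappears.

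\begin{theorem}\label{thm:ball}
Let $\P$ and $L$ be as in Section~\ref{sec:warmup}, and let $\H$ be the closed unit ball. For every batch size, an APMM that solves this problem has at least $\binom{d+1}2-1$ securities.
\end{theorem}
\begin{proof}
We may assume $d\ge2$. The set of attainable $(A,b)$ is convex, has nonempty interior, and is symmetric under $b\mapsto-b$. So it has an interior point $(\bar A,0)$. Choose $N+1$ distributions in $\P$ whose moment pairs span a simplex with $(\bar A,0)$ in its interior. Rescale their features by a small $\tau>0$, which sends $(A,b)$ to $(\tau^2A,\tau b)$. The interior $\Omega$ of the rescaled simplex then contains
\begin{equation}\label{eq:witness}
\bigl(\tau^2\bar A,\;\tau^2(\bar A+I)w\bigr)\qquad\text{for every unit vector }w.
\end{equation}
On mixtures of the rescaled distributions, the expected payoff is a polynomial $f(A,b)$. Let $r\le m$ be the maximum rank of $Df$. This rank is attained on a dense open set.

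For a unit vector $w$, define the linear map $V_w(A,b)=(I-ww^\top)(b-Aw)$. Its kernel $T_w$ consists of the pairs with $b-Aw\in\R w$. Let $\Omega'$ be the open subset of $\Omega$ where $\|A^{-1}b\|>1$. On $\Omega'$ the minimizer $w=w(A,b)$ is a unit vector depending continuously on $(A,b)$, and $(A,b)\in T_w$. At a point of $\Omega'$ where $Df$ has rank $r$, the local level set of $f$ lies in $T_w$ by \eqref{eq:link}. So $Df$ stacked on $V_{w(A,b)}$ has rank at most $r$ at such points, and by continuity on all of $\Omega'$.

Now fix a unit vector $w$. The pairs in $\Omega$ with $b=(A+\lambda I)w$ for some $\lambda>0$ lie in $\Omega'$ and have minimizer $w$. They form a relatively open subset of $T_w$, which is nonempty by \eqref{eq:witness}. As in Lemma~\ref{lem:extend}, the rank condition extends to all of $T_w$. Hence $\ker Df(A,b)\subseteq T_w$ whenever $(A,b)\in T_w$ and $Df(A,b)$ has rank $r$.

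Membership in $T_w$ says that $w$ is a critical point of $\frac12w^\top Aw-b\cdot w$ on the sphere. For $A=\operatorname{diag}(1,\dots,d)$ and $b=0$, the points $e_1,\dots,e_d,-e_1$ are nondegenerate critical points, and they are affinely independent. So a nearby pair $(A,b)$ at which $Df$ has rank $r$ has affinely independent critical points $w_1,\dots,w_{d+1}$. Every $(A',b')\in\ker Df(A,b)$ satisfies $b'-A'w_j\in\R w_j$ for all $j$, and is determined by these $d+1$ values. Thus $N-r\le d+1$, which is the stated bound.
\end{proof}

\paragraph{Logistic Regression.} Let $\{0,1\}^d\subseteq\X\subseteq[0,1]^d$. Take $\Z=\X\times\{0,1\}$, $\H=\R^d$, and
\[
L(w;x,y)=\log(1+e^{w\cdot x})-y\,w\cdot x .
\]
Let $\P$ consist of the finitely supported distributions that give positive mass to every point of $\{0,1\}^d\times\{0,1\}$. With squared loss on these data, the market of Proposition~\ref{prop:cramer} would use $d+1$ securities.

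\begin{corollary}
For every batch size, an APMM that solves this problem has at least $|\X|-\binom d2$ securities. In particular, Boolean features require at least $2^d-\binom d2$, and for infinite $\X$ no APMM solves the problem.
\end{corollary}
\begin{proof}
The risks are analytic, convex and coercive. The uniform distribution on $\{0,1\}^{d+1}$ has the nondegenerate minimizer $0$, and the loss gradients $(\frac12-y)x$ at $0$ span $\R^d$. So the problem is regular.

The loss at $x=0$ is constant. Hence the differences of risks span, modulo constants, the linear functions together with the functions $\log(1+e^{w\cdot x})$ for $x\in\X\setminus\{0\}$. Suppose a finite sum $\sum_{x\neq 0}c_x\log(1+e^{w\cdot x})$ is affine. Restrict it to $w=tv$, where the numbers $v\cdot x$ are positive and distinct. It tends to $0$ as $t\to-\infty$, so it vanishes for all $t$. If some $c_x$ were nonzero, the nonzero term with the smallest $v\cdot x$ would dominate in this limit. So all $c_x$ vanish. Thus $N=|\X|-1+d$, and Theorem~\ref{thm:main}(a) gives the result.
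\end{proof}

For Boolean features, Proposition~\ref{prop:rank} gives a market with $2^d+d-1$ securities, so the bound is exact up to $O(d^2)$.

\medskip
We end with the scope of these bounds. They concern exact solutions, and say nothing against an approximate market, such as one that pays out the empirical minimizer of a large batch. They also need the batch size to be fixed. For one-dimensional least squares with $x\in[\frac12,1]$, Theorem~\ref{thm:main}(c) requires two securities. Yet an operator could draw points until one is accepted, accepting each with probability $x^2$ as in \cite{DWH22}, and then pay $y/x$. That single security has expected payoff $\E[xy]/\E[x^2]$, which is the optimal hypothesis.

\begin{thebibliography}{99}
\bibitem{ACV11} J.~Abernethy, Y.~Chen, and J.~Wortman Vaughan. An optimization-based framework for automated market-making. In \emph{EC}, 2011.
\bibitem{AF11} J.~Abernethy and R.~Frongillo. A collaborative mechanism for crowdsourcing prediction problems. In \emph{NIPS}, 2011.
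\bibitem{AF12} J.~Abernethy and R.~Frongillo. A characterization of scoring rules for linear properties. In \emph{COLT}, 2012.
\bibitem{CFMW17} S.~Casalaina-Martin, R.~Frongillo, T.~Morgan, and B.~Waggoner. Multi-observation elicitation. In \emph{COLT}, 2017. arXiv:1706.01394.
\bibitem{DWH22} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased estimators for random design regression. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1907.03411.
\bibitem{FK21} R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 2021.
\bibitem{FMMW19} R.~Frongillo, N.~A. Mehta, T.~Morgan, and B.~Waggoner. Multi-observation regression. In \emph{AISTATS}, 2019. arXiv:1802.09680.
\bibitem{FW18} R.~Frongillo and B.~Waggoner. An axiomatic study of scoring rule markets. In \emph{ITCS}, 2018.
\bibitem{Hal46} P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17, 1946.
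\bibitem{LPS08} N.~Lambert, D.~M. Pennock, and Y.~Shoham. Eliciting properties of probability distributions. In \emph{EC}, 2008.
\bibitem{vdV65} H.~R. van der Vaart. A note on Wilks' internal scatter. \emph{Annals of Mathematical Statistics}, 36, 1965.
\end{thebibliography}

\end{document}
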